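\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{example}{Example}

\begin{document}
\title{Negotiating with Ordinal Preferences: Which Two-Party Welfare Rules Can Be Implemented, and How Quickly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties strictly rank $m$ outcomes and know each other's rankings. Alternating offers are known to lead them to an outcome of the Rational Compromise ($RC$) rule in $m$ rounds, and shortlists do so in three rounds and $\Theta(m)$ bits. We study the sub-game perfect results of all finite, deterministic protocols of perfect information. First, we prove a converse. Among the rules that maximize a fixed, monotone, strict order on pairs of ranks, the implementable ones are exactly those in which the parties concede outcomes on a fixed schedule. If the order is also impartial, the rule selects from $RC$. Next, we determine how short the negotiation can be. To reach $RC$, $\Theta(\log m)$ bits are necessary and sufficient. With $r\ge3$ rounds, $\Omega(m^{1/(r-2)})$ bits are necessary and $O(r\,m^{1/(r-2)}\log m)$ are sufficient. Finally, we show that the result of the Alternate Strike protocol cannot be obtained in fewer than its own $m-1$ rounds, however long the messages are.
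\end{abstract}

\section{Introduction}

Agents often have to agree on one of finitely many outcomes, which they can rank but cannot price. A bargaining rule says which outcome they should choose. A prominent example is the \emph{Rational Compromise} ($RC$) rule~\cite{KS}, which makes the worse of the two ranks as good as possible. For self-interested parties a rule is not enough, and we need a negotiation protocol whose equilibrium produces the recommended outcome.

Erlich, Hazon and Kraus~\cite{EHK} found such a connection. They proved that the Sub-game Perfect Equilibrium (SPE) result of \emph{Voting by Alternating Offers and Vetoes} (VAOV)~\cite{A93} always belongs to $RC$, and they asked for similar implementations of other bargaining rules. Their result also raises a question of cost. VAOV may go through the $m$ outcomes one by one. Later protocols use fewer rounds, but require the parties to exchange lists of about $m/2$ outcomes~\cite{BC}. Neither approach is feasible when an outcome is a decision on many issues, since $m$ is then exponential in their number.

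In this paper we address both questions. We assume that the parties have full information, and we allow every finite, deterministic protocol in which they move one at a time and observe all earlier moves. We obtain three results.

The first concerns \emph{welfare rules}, which choose the outcome whose pair of ranks is best in a fixed, monotone, strict order. We prove that a welfare rule is implementable if and only if it can be computed by letting the parties concede outcomes, from best to worst, on a fixed schedule (Theorem~\ref{thm:char}). Consequently, every implementable welfare rule with an impartial order selects from $RC$. For $m\ge5$, the Borda, Nash product and leximin rules, with ties broken by a fixed order on pairs of ranks, are not implementable.

The second result determines the cost of reaching $RC$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}):
\begin{center}
\begin{tabular}{ll}
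\hline
Rounds allowed & Optimal total number of bits\\
\hline
$3$ & $\Theta(m)$\\
$r\ge3$ & between $\Omega(m^{1/(r-2)})$ and $O(r\,m^{1/(r-2)}\log m)$\\
unrestricted & $\Theta(\log m)$\\
\hline
\end{tabular}
\end{center}
The constants are absolute. The upper bounds are attained by protocols with exactly the same result as VAOV, while the lower bounds allow any way of breaking ties in $RC$. Thus an entire negotiation can be as short, up to a constant factor, as the name of the agreed outcome.

The third result shows that rounds cannot always be saved. In \emph{Alternate Strike} the parties take turns deleting one outcome, until one is left. Every protocol with the same result needs $m-1$ rounds. More generally, for any number of parties, every protocol that strikes outcomes on a fixed schedule already uses the minimum number of rounds (Theorem~\ref{thm:strike}).

\section{Related Work}

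The $RC$ rule and its variants are also known as fallback bargaining and the unanimity compromise~\cite{BK,KS}. Our concession rules are ordinal counterparts of the monotone path solutions of Thomson and Myerson~\cite{TM}. Herrero and Srivastava~\cite{HS} give general conditions for implementation by backward induction. Our characterization covers a narrower class of rules, and lists the implementable ones explicitly.

Anbarci~\cite{A93,A06} analyzes VAOV and Alternate Strike. De Clippel, Eliaz and Knight~\cite{CEK} argue for protocols with few stages, and study one in which a party submits a shortlist and the other chooses from it. The closest work to ours is that of Barber\`a and Coelho~\cite{BC}, who reach $RC$ with shortlists in as few as three rounds. Echenique and N\'u\~nez~\cite{EN} obtain a related result for a continuum of outcomes. We borrow from~\cite{BC} the idea that one party sets the size of a shortlist and the other assigns the roles, but in our protocol the list is never sent. To our knowledge, all earlier protocols for $RC$ use $\Omega(m)$ bits. Segal~\cite{S} shows that multiple stages can greatly reduce communication in a different setting, the Nash implementation of a class of monotonic rules.

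We use several tools from circuit complexity: the view of a formula as a game~\cite{KW}, monotone threshold formulas of logarithmic depth~\cite{AKS,V}, and H\aa stad's switching lemma~\cite{H,T}. When the preferences are opposite, a protocol for $RC$ is essentially a monotone formula for majority, and Boppana's bound~\cite{B} gives the exponent $1/(r-1)$. To get the correct exponent, $1/(r-2)$, we analyze games that are not zero-sum. The proof of Theorem~\ref{thm:strike} follows a preference reversal along a chain of outcomes, in the spirit of the condition of Abreu and Sen~\cite{AS}.

\section{Negotiation Protocols}

Parties $p^1$ and $p^2$ have strict orders $\succ_1$ and $\succ_2$ over a set $O$ of $m\ge2$ outcomes. The two orders form a \emph{profile}. Let $\rho_i(o)$ be the rank of $o$ in $\succ_i$, where rank $1$ is the best. The set $RC$ consists of the outcomes that minimize $\max\{\rho_1(o),\rho_2(o)\}$. Logarithms are in base $2$.

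\begin{definition}
A \emph{protocol} is a finite rooted tree, fixed independently of the profile. Every internal node belongs to a party, who chooses one of its children, and every leaf is labeled by an outcome. A \emph{play} is a path from the root to a leaf. The number of \emph{rounds} is the largest number of moves in a play. A move with $c$ options costs $\lceil\log c\rceil$ bits, and the \emph{length} of the protocol is the largest total cost of a play.
\end{definition}

A protocol of length $L$ has at most $2^L$ leaves. Given a profile, the \emph{result} of a leaf is its label, and the result of an internal node is its owner's favorite among the results of its children. The result of the protocol is that of its root. Since preferences are strict, this is the outcome of every SPE. Joining consecutive moves of the same party into one move does not change it.

A \emph{rule} assigns an outcome to every profile. A protocol \emph{implements} the rule if that outcome is its result at every profile. We begin with two standard observations, which hold for all protocols.

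\begin{lemma}\label{lem:force}
Fix a profile, and let $U$ be the set of the $k$ best outcomes of $p^i$.
\begin{enumerate}
\item Suppose that $p^i$ has a strategy under which every play visits a node whose result is in $U$. Then the result of the protocol is in $U$.
\item If the two orders are opposite and the result is in $U$, then $p^i$ has a strategy under which every play ends in $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a node bad if its result is not in $U$. All the children of a bad node of $p^i$ are bad, and every other bad internal node has a bad child. Hence, if the root is bad, every strategy of $p^i$ admits a play that visits only bad nodes. This proves the first part. For the second part, let $p^i$ play her SPE strategy. The other party's favorite option is the worst one for $p^i$, so no move of that party leads from a node that is not bad to a bad one.
\end{proof}

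\begin{lemma}\label{lem:adjacent}
Suppose that outcomes $u$ and $v$ are adjacent in both orders, and the result is in $\{u,v\}$. If one party exchanges $u$ and $v$ in her order, the result remains in $\{u,v\}$.
\end{lemma}
\begin{proof}
Identify $u$ with $v$. The two profiles then coincide, and the identification commutes with taking a party's favorite outcome from a set. By induction, every node has the same result in both profiles, up to this identification.
\end{proof}

\section{Implementable Rules}

A common way to define a bargaining rule is to evaluate each outcome by its \emph{position} $(\rho_1(o),\rho_2(o))$.

\begin{definition}
A \emph{welfare order} is a strict linear order $\rhd$ on $\{1,\dots,m\}^2$ that is monotone: $(a,b)\rhd(a',b')$ whenever the pairs are distinct, $a\le a'$ and $b\le b'$. Its \emph{welfare rule} chooses the outcome with the $\rhd$-best position.
\end{definition}

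\begin{definition}
A \emph{schedule} is a sequence of $2m$ steps, of which $m$ belong to each party. In each of her steps a party concedes the best outcome that she has not yet conceded. The \emph{concession rule} of the schedule chooses the first outcome that has been conceded by both parties. We write $k_i(t)$ for the number of steps of $p^i$ among the first $t$ steps.
\end{definition}

The chosen outcome is Pareto optimal, and it is found within $m+1$ steps. Every concession rule is a welfare rule: order the positions by the step at which both ranks have been conceded, and then by the sum of the ranks.

Call a schedule \emph{balanced} if $|k_1(t)-k_2(t)|\le1$ for all $t\le m+1$. In these steps both parties concede rank $d-1$ before either concedes rank $d$, so the chosen outcome is in $RC$. The result of VAOV is the concession rule of an alternating schedule (Proposition~\ref{prop:vaov} in the Appendix).

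For the next two lemmas, fix a welfare order $\rhd$ and a protocol that implements its rule. Let $(K_1,K_2)$ be the $\rhd$-best position with $K_1+K_2=m+1$. Call a position $(a,b)$, or an outcome in that position, \emph{admissible} if $a\le K_1$ and $b\le K_2$.

\begin{lemma}\label{lem:box}
The result is admissible at every profile.
\end{lemma}
\begin{proof}
Keep the order of $p^i$, and give the other party the opposite order. The result then has position $(K_1,K_2)$. By Lemma~\ref{lem:force}(2), $p^i$ has a strategy under which every play ends in one of her $K_i$ best outcomes. Now apply Lemma~\ref{lem:force}(1) at the original profile.
\end{proof}

Next we show that when the parties disagree about two admissible outcomes, all that matters is how each party ranks the outcome she likes less.

\begin{lemma}\label{lem:corner}
Let $(a,b)$ and $(c,d)$ be admissible, with $a<c$ and $d<b$. Then $(a,b)\rhd(c,d)$ if and only if $(1,b)\rhd(c,1)$.
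\end{lemma}
\begin{proof}
We prove that $(a,b)\rhd(c,d)$ implies $(c-1,b)\rhd(c,d)$. By monotonicity, the comparison is then the same for all $a<c$. Exchanging the parties shows that it is also the same for all $d<b$, and the lemma follows.

Among the admissible positions $(a',b')\rhd(c,d)$ with $a'<c$ and $b'\ge b$, take one that maximizes $a'+b'$. If $a'=c-1$, we are done by monotonicity. So assume that $a'+1<c$. Then $K_1\ge3$, and hence $b'+1\le K_2+1\le m$.

Place three outcomes $u,v,y$ in the positions
\[
(a',b'),\qquad(a'+1,b'+1),\qquad(c,d),
\]
respectively. There remain $K_1-3$ free ranks of $p^1$ that are at most $K_1$, and at least $m-K_2-1=K_1-2$ free ranks of $p^2$ that exceed $K_2$. We can therefore complete the profile so that no other outcome is admissible. By Lemma~\ref{lem:box} the result is one of $u,v,y$, and so it is $u$.

Now exchange $u$ and $v$ in $\succ_2$. By Lemma~\ref{lem:adjacent}, the new result has position $(a',b'+1)$ or $(a'+1,b')$. This position is admissible by Lemma~\ref{lem:box}, and it is $\rhd$-better than $(c,d)$ because $y$ was not chosen. This contradicts the maximality of $a'+b'$.
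\end{proof}

\begin{theorem}\label{thm:char}
A two-party welfare rule is implemented by some protocol if and only if it is a concession rule.
\end{theorem}
\begin{proof}
Every concession rule is implemented in Theorem~\ref{thm:upper} below. Conversely, suppose that the rule of $\rhd$ is implementable, and build a schedule as follows. It starts with one step of each party. Next come concessions $c=2,\dots,K_1$ of $p^1$ and $b=2,\dots,K_2$ of $p^2$, in the order in which $\rhd$ ranks the corresponding positions $(c,1)$ and $(1,b)$, best first. By monotonicity, each party's concessions appear in their natural order. The remaining steps are arbitrary.

In the first $m+1$ steps each $p^i$ concedes $K_i$ outcomes, so the concession rule chooses an admissible outcome $y$. The welfare rule chooses an admissible outcome $w$. Assume that $w\ne y$. Both are Pareto optimal, so after possibly exchanging the parties we may write the position of $w$ as $(a,b)$ and that of $y$ as $(c,d)$, with $a<c$ and $d<b$. By Lemma~\ref{lem:corner}, $(1,b)\rhd(c,1)$. Thus $p^2$ concedes $w$ before $p^1$ concedes $y$. Since $a<c$, $p^1$ also concedes $w$ before $y$. This contradicts the choice of $y$.
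\end{proof}

Call $\rhd$ \emph{impartial} if $(1,b)\rhd(b+1,1)$ and $(b,1)\rhd(1,b+1)$ for all $b<m$. That is, of the two parties' favorite outcomes, the order prefers the one that is ranked higher by the opponent.

\begin{corollary}\label{cor:rc}
\begin{enumerate}
\item If the rule of an impartial welfare order is implementable, then it always chooses an outcome in $RC$.
\item Let $m\ge5$, and let $W(a,b)$ be symmetric and strictly decreasing in each rank. If a welfare order ranks positions with larger $W$ first, then its rule is not implementable.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, assume that $K_2\ge K_1+2$. Place outcomes in positions $(1,K_2)$ and $(K_1+1,1)$, and match ranks $2,\dots,K_1$ of $p^1$ with the $K_1-1$ ranks of $p^2$ that exceed $K_2$. In any completion of this profile only $(1,K_2)$ is admissible. However, impartiality and monotonicity give $(K_1+1,1)\rhd(1,K_2)$, contrary to Lemma~\ref{lem:box}. By symmetry, $|K_1-K_2|\le1$. Together with impartiality, this makes the schedule in the proof of Theorem~\ref{thm:char} balanced.

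In the second part the order is impartial, so implementability would give $|K_1-K_2|\le1$, and thus $K_1,K_2\ge3$. We have $(1,3)\rhd(3,2)$ and $(3,1)\rhd(2,3)$. By Lemma~\ref{lem:corner}, the first comparison gives $(1,3)\rhd(3,1)$ and the second gives the opposite.
\end{proof}

The second part covers the Borda score $-a-b$, the Nash product $(m+1-a)(m+1-b)$, and even the leximin refinement of $RC$.

\section{The Length of the Negotiation}

\subsection{Short Protocols}

A shortlist allows each party to keep away some of the outcomes: the sender omits them, and the receiver does not pick them. We first obtain this effect without sending a list.

\begin{definition}
Let $a_1,a_2\ge0$ be integers with $a_1+a_2=m-1$. A \emph{search with allowances $a_1,a_2$} is a protocol in which, for each $i$ and each set $X$ of at most $a_i$ outcomes, $p^i$ has a strategy under which no play ends in $X$. We say that she \emph{avoids} $X$.
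\end{definition}

The next lemma translates known constructions of threshold formulas into our setting.

\begin{lemma}\label{lem:search}
For all allowances there is a search of length $O(\log m)$. For every $h\ge1$ there is also a search with $h+1$ alternating moves, opened by a party of our choice, in which each move costs $O(m^{1/h}\log m)$ bits. For $h=1$ each move costs at most $m$ bits.
\end{lemma}
\begin{proof}
By~\cite{AKS}, the statement that at least $a_2+1$ out of $m$ variables are true has a formula of depth $O(\log m)$, with binary AND and OR gates and no negations. Identify the variables with the outcomes, and give the OR gates to $p^1$ and the AND gates to $p^2$. To avoid $X$, $p^1$ regards exactly the variables outside $X$ as true. The formula is then true, and she can keep the play on true nodes. To avoid $X$, $p^2$ regards exactly the variables in $X$ as true. The formula is then false, and she can keep the play on false nodes.

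For the second construction let $F=\lceil m^{1/h}\rceil$. We maintain a set $C$, initially $O$, and allowances that sum to $|C|-1$. In each phase $C$ is cut in a fixed way into $F$ possibly empty parts $C_1,\dots,C_F$, of size at most $\lceil|C|/F\rceil$. The \emph{divider} $p^i$ announces integers $0\le c_\ell\le|C_\ell|$ that sum to $a_i$. The other party $p^j$ picks a part with $c_\ell<|C_\ell|$. This part becomes the new $C$, with allowances $c_\ell$ for $p^i$ and $|C_\ell|-1-c_\ell$ for $p^j$.

A party who wants to avoid $X$ can keep $|X\cap C|$ within her allowance. As the divider, she announces numbers $c_\ell\ge|X\cap C_\ell|$. As the other party, she uses
\[
\sum_\ell(|C_\ell|-c_\ell)=a_j+1>|X\cap C|
\]
to find a part with $|X\cap C_\ell|\le|C_\ell|-1-c_\ell$. After $h$ phases $C$ is a single outcome, with which the search ends. Both allowances are then $0$, so this outcome is not in $X$.

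Let the party who picks in one phase be the divider in the next. This gives $h+1$ alternating moves, each with at most $F(m+1)^F$ options. For $h=1$ the first move is a subset of $O$ and the second is an outcome.
\end{proof}

Now fix a schedule, and consider the following protocol.

\begin{protocol}\label{prot}\mbox{}
\begin{enumerate}
\item $p^1$ announces an outcome $x_1$ and a step $t$ with $k_1(t),k_2(t)\ge1$.
\item $p^2$ announces an outcome $x_2$, and appoints one party $p^i$ as the \emph{proposer}. The other party $p^j$ is the \emph{chooser}.
\item The parties play a search, with allowances $k_j(t)-1$ for the proposer and $m-k_j(t)$ for the chooser. Let $z$ be the outcome with which it ends.
\item The chooser selects $x_i$ or $z$ as the final outcome.
\end{enumerate}
\end{protocol}

\begin{example}
We use a profile from~\cite{EHK}:
\[
o_6\succ_1o_5\succ_1o_4\succ_1o_3\succ_1o_2\succ_1o_1,\qquad
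o_1\succ_2o_3\succ_2o_2\succ_2o_6\succ_2o_4\succ_2o_5.
\]
The alternating schedule that starts with $p^1$ chooses $o_3$ at step $7$, where $k_1(7)=4$ and $k_2(7)=3$. Let $p^1$ announce $o_3$ and $t=7$. If she is made the proposer, she can avoid $o_1$, and $p^2$ then selects $o_3$. If she is made the chooser, she can avoid $\{o_1,o_2\}$, and $p^2$ again gets nothing better than $o_3$.
\end{example}

\begin{theorem}\label{thm:upper}
Every two-party concession rule is implemented by a protocol of length $O(\log m)$. For every $r\ge3$ it is also implemented by a protocol with at most $r$ rounds and length $O(r\,m^{1/(r-2)}\log m)$. For $r=3$, length $O(m)$ suffices.
\end{theorem}
\begin{proof}
We first show that Protocol~\ref{prot} implements the rule, whichever searches it uses. Suppose that the rule chooses $w$ at step $t^*$. Let $U_i$ be the set of the $k_i(t^*)$ best outcomes of $p^i$, so that $U_1\cap U_2=\{w\}$. The allowances give the parties two abilities.
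\begin{enumerate}
\item[(a)] If $x_i=w$ and $t\ge t^*$, the proposer can avoid all the outcomes that the chooser prefers to $w$, since there are at most $k_j(t)-1$ of them. The node reached in line~4 then has result $w$.
\item[(b)] The chooser can avoid her $m-k_j(t)$ worst outcomes. If $t\le t^*$, the node reached in line~4 then has its result in $U_j$.
\end{enumerate}
Let $p^1$ announce $w$ and $t^*$, and then use (a) or (b) according to her role. By Lemma~\ref{lem:force}(1), the result of the protocol is in $U_1$. As for $p^2$, if $t\ge t^*$ let her announce $w$, become the proposer and use (a). Otherwise, let her become the chooser and use (b). By the same lemma the result is in $U_2$. Hence it is $w$.

With the first search of Lemma~\ref{lem:search}, the length is $O(\log m)$.

For $r$ rounds, use the second search with $h=r-2$, arranged so that the chooser moves last. Given $t$ there are two possible searches, one for each appointment, and each has $r-1$ moves. Exactly one of them is opened by $p^1$. We let her make this opening move already in line~1, and ignore it if the other search is played. The argument above still applies. Indeed, the set that $p^1$ avoids in each role does not depend on $x_2$, and the strategy of $p^2$ in a search works against every opening move.

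Now join consecutive moves of the same party. A search opened by $p^1$ occupies rounds $1,\dots,r-1$, and a search opened by $p^2$ occupies rounds $2,\dots,r$. Line~4 is joined with the last move of the search. The bounds on the length follow from Lemma~\ref{lem:search}.
\end{proof}

\subsection{A Lower Bound}

Every outcome is the only member of $RC$ at some profile. A protocol whose result is always in $RC$ therefore has at least $m$ leaves, and length at least $\log m$. We now show that few rounds require much more. The idea is to fix the order of the party who moves in the last round, which makes that round useless, and to let the other order encode a counting problem.

A \emph{list of width $\omega$} is a sequence of conjunctions, each of at most $\omega$ Boolean variables or negated variables. We use the following form of the switching lemma.

\begin{lemma}[\cite{H}; see {\cite[Lemma 1]{T}}]\label{lem:switch}
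Fix a list of width $\omega$, a probability $\pi<1/9$ and an integer $s>0$. Independently, leave each variable free with probability $\pi$, and otherwise set it to $0$ or $1$ with equal probabilities. Except with probability at most $(9\pi\omega)^s$, there is a decision tree of height less than $s$, over the free variables, that finds the first satisfied conjunction or reports that there is none.
\end{lemma}

The bound in~\cite{T} is stated for the canonical decision tree. That tree scans the conjunctions in order and stops at the first satisfied one, as required here.

\begin{theorem}\label{thm:lower}
Let $m\ge5$ and $r\ge3$. If a two-party protocol has at most $r$ rounds and its result is in $RC$ at every profile, then its length $L$ satisfies
\[
L\ \ge\ \frac1{108}\left\lfloor\frac{m-2}{3}\right\rfloor^{1/(r-2)}.
\]
\end{theorem}
\begin{proof}
Let $g=\lfloor(m-2)/3\rfloor$ and $s=3L$, and assume by contradiction that $(36s)^{r-2}<g$.

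Contract the nodes that have a single child, and then join consecutive moves of the same party. The leaves do not change, so there are now fewer than $2^L$ internal nodes. The owner of a node depends only on the parity of its depth, where the root has depth $0$. Since $RC$ is symmetric in the parties, we may assume that the internal nodes of depth $r-1$, if there are any, belong to $p^2$.

\emph{The profiles.} Partition $O$ into two outcomes $x,y$, a set $G$ of size $g$, a set $Z$ of size $2g$, and a remainder $R$. For $H\subseteq Z$ consider the profile
\begin{align*}
p^1:&\quad y\succ H\succ x\succ Z\setminus H\succ G\succ R,\\
p^2:&\quad x\succ G\succ y\succ Z\succ R,
\end{align*}
where every set is ordered according to one fixed enumeration of $O$. The worse rank of $x$ is $|H|+2$, and that of $y$ is $g+2$. Outcomes in $G$ have $\rho_1>|H|+2$, and outcomes in $Z\cup R$ have $\rho_2>g+2$. Therefore,
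\begin{equation}\label{eq:count}
\text{the result is $x$ if $|H|<g$, and it is $y$ if $|H|>g$.}
\end{equation}
We describe $H$ by $2g$ Boolean variables.

\emph{From the children to the parent.} The \emph{type} of a node consists of its result and a bit that says whether this result is in $H$. Each party compares types according to a linear order that does not depend on $H$. This is clear for $p^2$. For $p^1$, the bit tells us on which side of $x$ a member of $Z$ is ranked.

Suppose that the type of every child of a node is computed by a decision tree of height at most $\omega$. Each branch of each of these trees is a conjunction that determines the type of a child. Sort all these conjunctions by their types, from the best to the worst for the owner of the node. We get a list of width $\omega$ whose first satisfied conjunction gives the type of the node.

\emph{Fixing variables.} We claim that for $j=0,\dots,r-2$ we can fix some of the variables, equally many to $0$ and to $1$, so that:
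\begin{itemize}
\item the type of every node of depth at least $r-1-j$ is computed by a decision tree of height at most $\omega_j$, where $\omega_0=1$ and $\omega_j=s$ for $j\ge1$;
\item the number $n_j$ of free variables is even, $n_0=2g$, and $n_j\ge 2sg/(36s)^j$ for $j\ge1$.
\end{itemize}
By our assumption, the last lower bound always exceeds $2s$.

For $j=0$ we fix nothing. The order of $p^2$ does not depend on $H$, so each node of depth at least $r-1$ has a constant result. Its type thus depends on at most one variable. The same holds for leaves at any depth.

Suppose that the claim holds for some $j<r-2$. Then $n_j/(36\omega_j)\ge2sg/(36s)^{j+1}>1$. Let $n_{j+1}$ be the largest even integer that is at most $n_j/(18\omega_j)$. It is at least $n_j/(36\omega_j)$, as required. Apply Lemma~\ref{lem:switch} with $\pi=n_{j+1}/n_j$ to the lists of all the internal nodes of depth $r-2-j$. Since $9\pi\omega_j\le1/2$ and $L\ge\log m$, the probability that it fails for some node is less than
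\[
2^L\cdot2^{-s}=4^{-L}\le m^{-2}.
\]
The numbers of variables that are left free, set to $0$ and set to $1$ have a multinomial distribution. Its mean is the integer vector
\[
\Bigl(n_{j+1},\ \frac{n_j-n_{j+1}}2,\ \frac{n_j-n_{j+1}}2\Bigr).
\]
An integer mean is a most likely value of a multinomial distribution, and there are at most $(n_j+1)^2\le m^2$ possible values. So this vector occurs with probability at least $m^{-2}$. Hence some choice has exactly these counts and fails for no node, which proves the claim.

\emph{The root.} For $j=r-2$ we are left with $n>2s$ free variables, and exactly $g-n/2$ variables have been set to $1$. The type of the root is given by a list of width $s$ over the free variables. Satisfy its first satisfiable conjunction by fixing at most $s$ more variables. The result is now determined. However, setting all the remaining variables to $0$ gives $|H|\le g-n/2+s<g$, and setting them to $1$ gives $|H|\ge g+n/2-s>g$. This contradicts~\eqref{eq:count}.
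\end{proof}

\subsection{Properties}

Theorem~\ref{thm:lower} shows that shortlists have optimal length, up to a constant factor, among three-round protocols for $RC$. By Theorem~\ref{thm:upper}, a fourth round already reduces the length to $O(\sqrt m\log m)$. At the other end of the range we get:

\begin{corollary}
The number of rounds needed for two parties to reach $RC$ with length polylogarithmic in $m$ is $\Theta(\log m/\log\log m)$.
\end{corollary}
\begin{proof}
With $r=2+\lceil\log m/\log\log m\rceil$, Theorem~\ref{thm:upper} gives length $O(\log^3m)$. The lower bound follows by taking logarithms in Theorem~\ref{thm:lower}.
\end{proof}

The $O(\log m)$ protocol inherits a large constant from~\cite{AKS}, but the version with $F=2$ is elementary. Suppose that an outcome is a decision on $q$ binary issues, so $m=2^q$. Each phase of the search settles one issue of $z$: a party divides her allowance between its two values, and the other party picks a value. For arbitrary, possibly non-separable, preferences this gives the result of VAOV in $q+2$ rounds of $O(q)$ bits each, in place of $2^q$ rounds.

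Shortening the protocol also preserves the protection of a party who has no information. Every protocol that implements a concession rule lets $p^i$ secure one of her $K_i$ best outcomes, whatever the other party does. The strategy is the one in the proof of Lemma~\ref{lem:box}, and it depends only on her own order.

\section{Striking Protocols}

In this section we allow any number of parties. Protocols and their results are defined as before. A \emph{striking protocol} has $b$ moves, which we number backwards. For $j=b,\dots,1$, party $i_j$ deletes $s_j\ge1$ of the remaining outcomes, where $i_j\ne i_{j+1}$ for $j<b$ and $\sum_js_j=m-1$. The last outcome is chosen. Alternate Strike is the two-party case with $b=m-1$.

The SPE result is the outcome that remains after \emph{sincere} deletion in the reverse order: for $j=1,\dots,b$, party $i_j$ deletes her $s_j$ worst remaining outcomes (Moulin~\cite{M}; see also~\cite[Theorem 1]{PCL}). We show that this result can depend on a change at the very bottom of one ranking, and that in any protocol the effect of this change climbs by at most one level in each round.

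\begin{theorem}\label{thm:strike}
If a protocol has the same result as a striking protocol with $b$ moves at every profile, then it has at least $b$ rounds. In particular, implementing the result of Alternate Strike requires $m-1$ rounds.
\end{theorem}
\begin{proof}
Partition $O$ into classes $A_0,\dots,A_b$, with $|A_0|=1$ and $|A_j|=s_j$ for $j\ge1$. Every party ranks each class consecutively, in the same internal order, and $e_j$ denotes the best member of $A_j$. In profile $P$ classes with higher indices are better, except that for every $j\ge2$ party $i_j$ exchanges $A_{j-1}$ and $A_j$. In profile $Q$ party $i_1$ also exchanges $A_0$ and $A_1$. Since consecutive moves belong to different parties, the exchanges of each party are disjoint.

We first claim that after the $j$-th sincere deletion there remain $A_{j+1},\dots,A_b$ and one extra outcome, which is $e_{j-1}$ in one profile and $e_j$ in the other. For $j=1$, the extra outcome is $e_1$ in $P$ and $e_0$ in $Q$. For $j\ge2$, party $i_j$ has $e_{j-1}\succ A_j\succ e_{j-2}$, and she ranks all the later classes higher. If the extra outcome is $e_{j-2}$, she deletes it together with $A_j\setminus\{e_j\}$, and $e_j$ is left. If it is $e_{j-1}$, she deletes $A_j$, and $e_{j-1}$ is left. This proves the claim. The results at the two profiles are therefore $e_{b-1}$ and $e_b$, in some order.

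It remains to prove the following statement: if a protocol with at most $d$ rounds has its result in $A_\alpha$ at one of the two profiles and in $A_\beta$ at the other, and $\alpha\ne\beta$, then $\max\{\alpha,\beta\}\le d$.

We use induction on $d$. A leaf has the same result at both profiles, so we may assume that the root is internal and $d\ge1$. If $\{\alpha,\beta\}=\{0,1\}$, we are done. Otherwise the owner of the root ranks the two classes in the same way at both profiles, say $A_\alpha$ above $A_\beta$. Consider the child that she chooses at the profile where the result is in $A_\alpha$. At the other profile the result of this child is not in $A_\alpha$, since her best option there is in $A_\beta$. By the induction hypothesis, $\alpha\le d-1$. Finally, $A_\beta$ can be ranked below $A_\alpha$ only if $\beta\le\alpha+1$. Hence $\beta\le d$.
\end{proof}

\section{Conclusion}

We showed that among two-party welfare rules, only concession rules can be implemented by finite, deterministic protocols of perfect information. Each of them can be implemented with $O(\log m)$ bits. For $RC$ we determined the optimal length for every fixed number $r\ge3$ of rounds, up to a logarithmic factor. We also separated two protocols that look alike: the result of VAOV can be obtained in three rounds, while that of Alternate Strike needs $m-1$.

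Several questions remain open. Our characterization assumes that ties are broken by a fixed order on positions, and it would be useful to allow ties to depend on the whole profile. We also do not know whether simultaneous moves or lotteries can overcome our lower bounds, or whether the result of Alternate Strike can be obtained with $o(m\log m)$ bits.

\section{Appendix}

In VAOV the parties take turns offering an outcome, starting with $p^1$. An accepted offer ends the negotiation, a rejected offer is deleted, and the last remaining outcome is accepted automatically. The following description of its result is essentially contained in~\cite{A06,EHK}. We prove it in the form that we use.

\begin{proposition}\label{prop:vaov}
VAOV implements the concession rule of the alternating schedule that starts with $p^1$ if $m$ is even, and with $p^2$ if $m$ is odd.
\end{proposition}
\begin{proof}
The party who concedes first is the one who offers whenever an even number of outcomes remain. For a non-empty $S\subseteq O$, let $c(S)$ be the outcome of alternating concessions within $S$, started by that party. A party with nothing left to concede passes. We show by induction on $|S|$ that the result is $c(S)$ when $S$ remains. This is clear for $|S|=1$.

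Let $|S|\ge2$, let $p^i$ be the party who offers, and let $p^j$ be the other party. Suppose that $w=c(S)$ is found at step $t$, when the conceded sets are $U_i$ and $U_j$, so that $U_i\cap U_j=\{w\}$. An offer $o$ leads to whichever of $o$ and $c(S\setminus\{o\})$ is preferred by $p^j$.

Assume that an offer $o$ leads to an outcome $e\succ_iw$. Then $e\in U_i\setminus U_j$, and so neither $o$ nor $c(S\setminus\{o\})$ is in $U_j$. But when $o\notin U_j$ is deleted, $p^j$ still concedes exactly $U_j$ by step $t$, and $p^i$ still concedes $w$ by then. Thus $c(S\setminus\{o\})\in U_j$, a contradiction.

It remains to find an offer that leads to $w$. If there is an outcome $o\in S\setminus(U_i\cup U_j)$, then $c(S\setminus\{o\})=w\succ_jo$, as required. Otherwise $t=|S|+1$, and by parity step $t$ belongs to $p^i$. Since $|U_j|=\lfloor(|S|+1)/2\rfloor<|S|$, there is an outcome $o\in U_i\setminus U_j$. When it is deleted, the sets conceded by step $t-1$ are $U_i\setminus\{o\}$ and $U_j$. Again $c(S\setminus\{o\})=w\succ_jo$.
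\end{proof}

\end{document}
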